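\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}

\title{Consistency of boosted-tree landmarking supermodels:\\
a correction and an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of consistency for the boosted-tree landmarking estimator of
\citet{Sandqvist:2026}. Theorem 1 of that paper cannot be proved as printed, because it is
false: it does not limit the growth of the sieve, and we give an example in which every
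estimator meeting its hypotheses converges to the wrong hazard. We add the one condition that
the original proof uses but does not establish, and obtain the original conclusion from a
pointwise inequality and a variance bound. No sieve theorem, compactness argument or empirical
process theory is needed. The added condition holds for every distribution of the data when the
partition has $o(n)$ cells. It is also necessary when the sieve contains all step functions
within the prescribed bounds and the true hazard exceeds the lower bound. A separate argument
verifies it for arbitrarily fine partitions when the trees have $o(n/\log n)$ leaves in total.

\medskip\noindent
\textit{Some key words}: Boosting; Consistency; Counterexample; Landmarking; Sieve M-estimation.
\end{abstract}

\section{Introduction}

A prognosis must often be updated as new measurements of a patient or policyholder arrive.
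Landmarking does this by regressing the hazard at a future time on the covariate value at an
earlier time, and a supermodel fits many such regressions at once \citep{VanHouwelingen:2007}.
\citet{Sandqvist:2026} fits the supermodel by boosted trees. The main theorem of that paper
states that any approximate maximizer of the likelihood over a bounded sieve of tree ensembles
is consistent in an $L^1$ norm.

The only proof we know of is the original one, which checks nine conditions of Theorem 3.1 in
\citet{Chen:2007}. It differentiates the population criterion, constructs approximating
sequences, proves that the spaces of ensembles are compact, and invokes a Glivenko--Cantelli
theorem. It also has a gap. Chen's Condition 3.5(i) is a uniform law of large numbers on each
fixed sieve space, whereas Condition 3.5(ii) concerns the space used at sample size $n$. The
first is verified, and the second is then identified with it. That a sieve must not grow too
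quickly is classical \citep{Geman.Hwang:1982}, and growth is restricted in the boosting theory
of \citet{Biau.Cadre:2021}. \citet{Sandqvist:2026} discusses such control informally, but no
hypothesis of the theorem imposes it.

In this paper, we show that the printed statement is false, and prove the corrected statement
directly. The ingredients are not new. Bounds of the form \eqref{eq:sandwich} appear in the
original proof, and rest on a representation of the likelihood close to that of
\citet{Lee.etal:2021}; we derive them afresh. Bounding excess risk by twice a uniform deviation
goes back to Vapnik and Chervonenkis; see \citet[Ch.~8]{Devroye.etal:1996}. Our treatment of
cell counts and empty cells is borrowed from the $L^1$ theory of histogram density estimators
\citep{AbouJaoude:1976,Devroye.Gyorfi:1985}. Histogram estimators of intensities are studied by
\citet{Baraud.Birge:2009} and \citet{Bladt.Lemvig:2026}, among others. Our contribution is the
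counterexample, the observation that these elementary tools replace the sieve machinery, and the
resulting growth conditions for landmarking.

\section{The landmarking method}\label{sec:method}

\subsection{Model specification}

The setting is that of \citet{Sandqvist:2026}. Subject $i=1,\dots,n$ has a counting process
$N_i$ with at most one jump, an at-risk indicator $Y_i$, and a covariate process $W_i$ in
$\mathbb{R}^p$, all on $[0,T]$. Fix $s$, and consider the filtration generated by the covariate
values at time $s$ and the histories of the counting and at-risk processes. In this filtration,
$N_i$ is assumed to have intensity
\begin{equation}\label{eq:intensity}
\lambda\{t,s,W_i(s)\}Y_i(t)\qquad(s<t\le T),
\end{equation}
where $\lambda$ is the future conditional hazard. Its domain $\cD$ contains the observable
values of $\{t,s,W_i(s)\}$. We write $F_0=\log\lambda$.

Each subject also has a fixed number $Q$ of landmarks $S_{i1},\dots,S_{iQ}$, uniform on $(0,T)$
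and independent of the data. The subjects, together with their landmarks, are independent and
identically distributed.

\subsection{Estimation}

Put $X_{iq}(t)=\{t,S_{iq},W_i(S_{iq})\}$. The occurrence and exposure measures of subject $i$ are
\[
O_i(B)=\frac1Q\sum_{q=1}^Q\int_{(S_{iq},T]}1\{X_{iq}(t)\in B\}\diff N_i(t),\qquad
R_i(B)=\frac1Q\sum_{q=1}^Q\int_{S_{iq}}^T1\{X_{iq}(t)\in B\}Y_i(t)\diff t .
\]
Thus $O_i(B)\in[0,1]$ and $R_i(B)\in[0,T]$. Their means are
\begin{equation}\label{eq:means}
E\{R_i(B)\}=\mu(B),\qquad E\{O_i(B)\}=\int_B\lambda\diff\mu .
\end{equation}
The first equality defines $\mu$, which is the measure used by \citet{Sandqvist:2026} and has
$\mu(\cD)\le T/2$. The second follows from \eqref{eq:intensity} on conditioning on $S_{iq}=s$,
since the integrand is then predictable. Let $\bar O$ and $\bar R$ denote averages over
subjects. The supermodel log-likelihood and its expectation are
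\[
M_n(F)=\int F\diff\bar O-\int e^F\diff\bar R,\qquad M(F)=\int(F\lambda-e^F)\diff\mu ,
\]
and errors are measured by $d(F,G)=\int|F-G|\diff\mu$.

Let $\cP_1,\cP_2,\dots$ be successively finer, nonrandom, finite partitions of $\cD$ by
rectangular grids. Let $\cH_k$ be the set of functions that are constant on each cell of $\cP_k$
and take values in $[\log\Lambda_L,\log\Lambda_U]$. The sieve space $\cF_k$ consists of the
members of $\cH_k$ of the form $\sum_{j=1}^{m_k}\nu_{kj}g_j$. Here the $\nu_{kj}$ are given
learning rates, and $g_j$ is a binary tree of depth at most $d_{kj}$ whose splits compare one
coordinate with a grid point. The hyperparameters are such that $\cF_k\subseteq\cF_{k+1}$, and
$\cF$ is the closure of $\bigcup_k\cF_k$ under $d$. We call the sieve \emph{saturated} if
$\cF_k=\cH_k$ for all $k$, as happens when the trees are sufficiently many and deep.

The hypotheses of the original theorem are the following. We include in the first its standing
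assumption that the model is correctly specified.

\begin{assumption}[Uniform boundedness]\label{a:bounded}
The bounds satisfy $0<\Lambda_L\le\Lambda_U<\infty$, and $F_0\in\cF$.
\end{assumption}

\begin{assumption}[Approximate maximization]\label{a:max}
The estimator $\hat F_n\in\cF_n$ satisfies
$M_n(\hat F_n)\ge\sup_{F\in\cF_n}M_n(F)-\eta_n$, where $0\le\eta_n=o_P(1)$.
\end{assumption}

Assumption~\ref{a:bounded} gives $\Lambda_L\le\lambda\le\Lambda_U$ $\mu$-almost everywhere.
As the spaces are nested, it also gives
\[
a_n=\inf_{G\in\cF_n}d(G,F_0)\to0 .
\]
We put $K=\max(|\log\Lambda_L|,|\log\Lambda_U|)$. All suprema below are of continuous functions
of finitely many cell values, and are therefore measurable.

\section{Large sample properties}

Theorem 1 of \citet{Sandqvist:2026} asserts that Assumptions~\ref{a:bounded} and~\ref{a:max}
imply $d(\hat F_n,F_0)=o_P(1)$. This fails even for a constant hazard and trees of depth one.

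\begin{proposition}[Counterexample]\label{p:counter}
For any $Q$, there are a model with $T=1$ and $\lambda=1$, and a sieve with $m_n=2n$ trees of
depth one, for which Assumption~\ref{a:bounded} holds, estimators satisfying
Assumption~\ref{a:max} exist, and every such estimator has $d(\hat F_n,F_0)\to1-2/e>0$ in
probability.
\end{proposition}

The proof is in Section~\ref{s:counter} of the supplementary material. Some further hypothesis
is therefore unavoidable. We take exactly the statement on which the original proof relies,
namely Condition 3.5(ii) of \citet{Chen:2007} with $\delta(k)=1$.

\begin{assumption}[Controlled growth]\label{a:growth}
The deviation $\Delta_n=\sup_{F\in\cF_n}|M_n(F)-M(F)|$ is $o_P(1)$.
\end{assumption}

Part (ii) of the theorem verifies this assumption from the partition alone, through
\[
\rho_n=\sum_{B\in\cP_n}\min\bigl[\mu(B),\{\mu(B)/n\}^{1/2}\bigr].
\]

\begin{theorem}[Consistency]\label{t:main}
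Let Assumptions~\ref{a:bounded} and~\ref{a:max} hold.
\begin{enumerate}
\item[(i)] We have
$d(\hat F_n,F_0)^2\le(T/\Lambda_L)(\Lambda_Ua_n+\eta_n+2\Delta_n)$.
Hence $d(\hat F_n,F_0)=o_P(1)$ under Assumption~\ref{a:growth}.
\item[(ii)] We have $E(\Delta_n)\le C\rho_n\le C(T|\cP_n|/n)^{1/2}$, where $C$ depends only on
$T$, $\Lambda_L$ and $\Lambda_U$. Hence Assumption~\ref{a:growth} holds if $\rho_n\to0$, and in
particular if $|\cP_n|=o(n)$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{s:main}, and uses none of the propositions.

\begin{remark}[No model is lost]
The correction restricts only how fast the sieve is traversed. Given any sieve, let $k(n)$ be
the largest $k\le n$ with $|\cP_k|\le n^{1/2}|\cP_1|$. Then $k(n)$ increases to infinity, so the
sieve $\cF_{k(n)}$ has the same closure $\cF$, and part (ii) applies to it. Every distribution
and hazard allowed in the original statement is thus covered, with no smoothness, Markov or
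density assumption.
\end{remark}

\begin{remark}[Truncation]
Truncating an ensemble to $[\log\Lambda_L,\log\Lambda_U]$ gives a member of $\cH_n$, but not
necessarily of $\cF_n$. The proof of (ii) bounds the deviation over all of $\cH_n$. When
$\rho_n\to0$, it therefore suffices to require $\hat F_n\in\cH_n$ in Assumption~\ref{a:max}.
\end{remark}

Saturated sieves are the ones used to prove the universal approximation result of
\citet{Sandqvist:2026}. For them, provided that the hazard does not touch its lower bound,
Theorem~\ref{t:main} covers every case in which the original assertion is true.

\begin{proposition}[Necessity]\label{p:necessary}
Let Assumption~\ref{a:bounded} hold, let the sieve be saturated, and let $\lambda>\Lambda_L$
$\mu$-almost everywhere. The following are equivalent: (a) every estimator satisfying
Assumption~\ref{a:max} has $d(\hat F_n,F_0)=o_P(1)$; (b) $\rho_n\to0$;
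(c) Assumption~\ref{a:growth} holds.
\end{proposition}

In practice the grid may be as fine as the recorded data, with complexity controlled by early
stopping. Let $J_n=\sum_{j=1}^{m_n}2^{d_{nj}}$ be the total number of leaves allowed.

\begin{proposition}[Early stopping]\label{p:early}
Under Assumption~\ref{a:bounded}, $E(\Delta_n)=O\{(J_n\log n/n)^{1/2}\}$, whatever the
partitions. Hence Assumption~\ref{a:growth} holds if $J_n=o(n/\log n)$.
\end{proposition}

These results are proved in Sections~\ref{s:necessary} and~\ref{s:early}. The counterexample has
$J_n=4n$, so the last condition cannot be relaxed by more than a logarithmic factor.

\section{Discussion}

The proof of Theorem~\ref{t:main} is short because the likelihood is linear in the occurrences
and exposures of the cells, with bounded coefficients. The triangle inequality therefore removes
the supremum over functions before any probability is computed, leaving only averages of bounded
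real variables. The structure and topology of the tree spaces play no part. Dependence between
the landmarks of one subject is absorbed in $O_i$ and $R_i$.

Necessity has been proved only under the hypotheses of Proposition~\ref{p:necessary}; in other
cases we do not exclude consistency without Assumption~\ref{a:growth}. The rates implied by
Theorem~\ref{t:main} are not claimed to be optimal. As in the original theorem,
Assumption~\ref{a:max} is a hypothesis on the algorithm; see \citet{Biau.Cadre:2021} and
\citet{Delong.etal:2026} for the in-sample convergence of boosting. Finally, the counterexample
does not bear on the numerical findings of \citet{Sandqvist:2026}, where the number of trees is
chosen by cross-validation.

\section*{Supplementary material}

The supplementary material follows the references and contains all proofs.

\appendix
\bigskip
\begin{center}\Large\bfseries Supplementary material\end{center}

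\section{Proof of Proposition~\ref{p:counter}}\label{s:counter}

Let $T=1$ and $[\Lambda_L,\Lambda_U]=[e^{-1},e]$. Let $\tau_i$ be standard exponential, with
$N_i(t)=1(\tau_i\le t)$ and $Y_i(t)=1(\tau_i\ge t)$. Let $W_i$ be constant in time, uniform on
$[0,1)$ and independent of $\tau_i$. Then $\lambda=1$ and $F_0=0$.

Let $h_n$ be the largest of $1,1/2,1/4,\dots$ not exceeding $n^{-2}$. The grid $\cP_n$ cuts the
$t$-axis at the multiples of $h_n$ and leaves the other axes uncut. Take $m_n=2n$ and
$d_{nj}=\nu_{nj}=1$. The grids and the sieve spaces are nested, and $F_0\in\cF_1$, so
Assumption~\ref{a:bounded} holds. The $t$-marginals of $\bar R$ and $\mu$ have densities
\[
r_n(t)=\frac1{nQ}\sum_{i=1}^n\sum_{q=1}^Q1(S_{iq}<t\le\tau_i),\qquad
r(t)=E\{r_n(t)\}=te^{-t}.
\]
As $r_n(t)$ is an average of $n$ independent variables in $[0,1]$, we have
$E\int_0^1|r_n-r|\diff t\le n^{-1/2}$.

Let $A_n$ be the union of the cells whose $t$-interval contains an observed event time. There are
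at most $n$ of them, so $\bar R(A_n)\le nh_n\le1/n$. Let $G_n$ equal $1$ on $A_n$ and $-1$
elsewhere. This is a step function of $t$ with at most $2n$ jumps, all at grid points, so
$G_n\in\cF_n$. For any $F\in\cF_n$ we have $F\le G_n$ on $A_n$, which carries $\bar O$. Therefore
\begin{equation}\label{eq:overfit}
M_n(G_n)-M_n(F)\ge\int(e^F-e^{G_n})\diff\bar R\ge\int(e^F-e^{-1})\diff\bar R-e/n .
\end{equation}
The last integral is nonnegative, so $G_n$ satisfies Assumption~\ref{a:max}.

Now let $\hat F_n$ be any estimator satisfying Assumption~\ref{a:max}. It is a function of $t$
alone with values in $[-1,1]$. By $e^{-1}(x+1)\le e^x-e^{-1}$ and \eqref{eq:overfit},
\[
e^{-1}d(\hat F_n,-1)\le\int(e^{\hat F_n}-e^{-1})\diff\mu
\le\eta_n+e/n+e\int_0^1|r_n-r|\diff t=o_P(1).
\]
Hence $d(\hat F_n,F_0)$ tends in probability to $d(-1,0)=\int_0^1te^{-t}\diff t=1-2/e$.\qed

\section{Proof of Theorem~\ref{t:main}}\label{s:main}

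(i) For $F\in\cH_n$,
\[
M(F_0)-M(F)=\int\biggl\{\int_{F_0}^{F}(e^u-e^{F_0})\diff u\biggr\}\diff\mu .
\]
Here $e^u-e^{F_0}$ has the sign of $u-F_0$, and its absolute value lies between
$\Lambda_L|u-F_0|$ and $\Lambda_U$. The inner integral thus lies between $\Lambda_L(F-F_0)^2/2$
and $\Lambda_U|F-F_0|$. By the Cauchy--Schwarz inequality and $\mu(\cD)\le T/2$,
\begin{equation}\label{eq:sandwich}
(\Lambda_L/T)\,d(F,F_0)^2\le M(F_0)-M(F)\le\Lambda_U\,d(F,F_0).
\end{equation}
For any $G\in\cF_n$, Assumption~\ref{a:max} gives
$M(G)-M(\hat F_n)\le M_n(G)-M_n(\hat F_n)+2\Delta_n\le\eta_n+2\Delta_n$. Applying
\eqref{eq:sandwich} to $\hat F_n$ and to $G$,
\[
(\Lambda_L/T)\,d(\hat F_n,F_0)^2\le M(F_0)-M(\hat F_n)\le\Lambda_U\,d(G,F_0)+\eta_n+2\Delta_n .
\]
Taking the infimum over $G$ proves the bound, and consistency follows since $a_n\to0$.

(ii) Each $F\in\cH_n$ is constant on cells, with $|F|\le K$ and $e^F\le\Lambda_U$. Hence, by
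\eqref{eq:means},
\[
\Delta_n\le\sum_{B\in\cP_n}
\bigl\{K\,|\bar O(B)-E\bar O(B)|+\Lambda_U\,|\bar R(B)-E\bar R(B)|\bigr\}.
\]
A variable $Z\in[0,c]$ with mean $z$ has $E|Z-z|\le2z$ and variance at most $cz$. The average of
$n$ independent copies therefore satisfies
\[
E|\bar Z-z|\le\min\{2z,(cz/n)^{1/2}\}.
\]
Apply this to $O_i(B)$, with $c=1$ and $z\le\Lambda_U\mu(B)$, and to $R_i(B)$, with $c=T$ and
$z=\mu(B)$. Summing over cells gives $E(\Delta_n)\le C\rho_n$. Finally,
$\rho_n\le\sum_B\{\mu(B)/n\}^{1/2}\le(T|\cP_n|/n)^{1/2}$ by the Cauchy--Schwarz inequality.\qed

\section{Proof of Proposition~\ref{p:necessary}}\label{s:necessary}

By Theorem~\ref{t:main}, (b) implies (c) and (c) implies (a). Assume (a). On a saturated sieve,
$M_n$ can be maximized cell by cell. One exact maximizer $\hat F_n$ equals $\log\Lambda_L$ on
each cell with $\bar O(B)=0$, and elsewhere equals $\log\{\bar O(B)/\bar R(B)\}$ truncated to
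$[\log\Lambda_L,\log\Lambda_U]$. Since $d(\hat F_n,F_0)$ is bounded, (a) gives
$E\{d(\hat F_n,F_0)\}\to0$.

Fix $b>0$, and let $A_n$ be the union of the cells with $\mu(B)\le b/n$. Since $O_i(B)$ is a
multiple of $1/Q$, such a cell has $P\{O_i(B)>0\}\le QE\{O_i(B)\}\le Q\Lambda_Ub/n$. Put
$g=F_0-\log\Lambda_L$, which is positive $\mu$-almost everywhere. Counting only the error on
cells of $A_n$ without occurrences, we obtain for $n>Q\Lambda_Ub$ that
\[
E\{d(\hat F_n,F_0)\}\ge(1-Q\Lambda_Ub/n)^n\int_{A_n}g\diff\mu .
\]
The first factor has a positive limit, so $\int_{A_n}g\diff\mu\to0$. For $\varepsilon>0$ we have
$\mu(A_n)\le\mu(g\le\varepsilon)+\varepsilon^{-1}\int_{A_n}g\diff\mu$. Letting $n\to\infty$ and
then $\varepsilon\to0$ shows that $\mu(A_n)\to0$. Every cell outside $A_n$ has
$\{\mu(B)/n\}^{1/2}\le b^{-1/2}\mu(B)$, and so $\rho_n\le\mu(A_n)+b^{-1/2}T/2$. As $b$ is
arbitrary, (b) follows.\qed

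\section{Proof of Proposition~\ref{p:early}}\label{s:early}

We count the ways in which trees can divide a sample, a standard device in the theory of
partitioning estimators \citep{Lugosi.Nobel:1996}. Two published inequalities are used. Let
$\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of everything else. First,
for independent and identically distributed bounded processes $f_i$, with the suprema measurable,
\begin{equation}\label{eq:symm}
E\sup_F\Bigl|\frac1n\sum_{i=1}^n\{f_i(F)-Ef_i(F)\}\Bigr|
\le2E\sup_F\Bigl|\frac1n\sum_{i=1}^n\sigma_if_i(F)\Bigr|
\end{equation}
\citep[Lemma 2.3.1]{vdVW:1996}. Second, for a finite set $V\subset[-c,c]^n$,
\begin{equation}\label{eq:finite}
E\max_{v\in V}\Bigl|\frac1n\sum_{i=1}^n\sigma_iv_i\Bigr|\le c\{2\log(2|V|)/n\}^{1/2}
\end{equation}
\citep[Lemma 5.2, applied to $V\cup-V$]{Massart:2000}.

By the triangle inequality we may take $Q=1$ and drop the index $q$. Let $\tau_i$ be the jump
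time of $N_i$, infinite if there is none. Let $U_1,\dots,U_n$ be further independent variables,
uniform on $(0,T)$, and put
\[
f_i(F)=1(S_i<\tau_i\le T)\,F\{X_i(\tau_i)\}-T\,1(S_i<U_i)\,Y_i(U_i)\exp[F\{X_i(U_i)\}],
\]
where a term with a vanishing indicator is zero. Integrating $n^{-1}\sum_if_i(F)$ over the $U_i$
gives $M_n(F)$. By Jensen's inequality, $E(\Delta_n)$ is at most the left side of
\eqref{eq:symm}, with $F$ ranging over $\cF_n$.

Condition on everything except the signs. The vector $\{f_i(F)\}_{i\le n}$ depends only on the
values of $F$ at a set of at most $2n$ points. Its entries are bounded by $c=K+T\Lambda_U$, and
it is Lipschitz in those values, for the maximum norm, with constant $1+T\Lambda_U$.

One split can divide the points in at most $(p+2)(2n+1)$ ways. This includes the trivial split,
which we use to extend each tree to its full depth. There are fewer than $J_n$ internal nodes, so
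at most $\{(p+2)(2n+1)\}^{J_n}$ assignments of the points to the leaves of the trees. For each
assignment, the vectors of values of $F$ lie in the maximum-norm ball of radius $K$ in a linear
space of dimension at most $J_n$. A maximal $1/n$-separated set of these vectors approximates all
of them to within $1/n$. It has at most $(1+2Kn)^{J_n}$ members, by comparing volumes: the open
balls of radius $1/(2n)$ around its members are disjoint and lie in the ball of radius
$K+1/(2n)$.

The vectors $\{f_i(F)\}_{i\le n}$ are therefore all within $(1+T\Lambda_U)/n$ of a set
$V\subset[-c,c]^n$ with at most $D_n=\{(p+2)(2n+1)(1+2Kn)\}^{J_n}$ members. By \eqref{eq:symm}
and \eqref{eq:finite},
\[
E(\Delta_n)\le2(1+T\Lambda_U)/n+2c\{2\log(2D_n)/n\}^{1/2}=O\{(J_n\log n/n)^{1/2}\},
\]
as claimed.\qed

\end{document}
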